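# A TIGHT LOWER BOUND ON THE NUMBER OF DESCENT-TESTED SUBPROBLEMS IN NONSMOOTH TRUST-REGION METHODS WITH LINE SEARCHES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many nonsmooth trust-region methods collect subgradients from the trust region until their shortest convex combination passes a sufficient decrease test. Line searches and quadratic models are added so that fewer of these subproblems have to be solved. We show that, if the subproblem solver may return any bundle that passes the test, then no such device improves the worst-case order in high dimension. For convex $L$-Lipschitz functions with a minimizer within distance $R$, the number of subproblems needed for accuracy $\varepsilon$ is of order exactly $LR/\varepsilon$. The lower bound allows arbitrary radii, exact line searches, parallel queries, and randomization within a bounded region. It loses only a factor $\sqrt{\log(LR/\varepsilon)}$ if every trial step in the span of the known subgradients must achieve the whole decrease predicted by the bundle. In contrast, minimization over the trust region is known to give the exponent $2/3$. In the same model, Goldstein's bound for finding approximately stationary points is optimal even for convex functions. For exact steepest descent directions, we prove optimality in the nonconvex class only.

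**Key words:** *nonsmooth trust region method, line search, Goldstein subdifferential, acceleration, oracle complexity*

**Mathematics Subject Classification:** *49J52, 90C25, 90C60*

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$
with a locally Lipschitz objective $f$, and ask how many subproblems a trust region (TR) method must solve.

A large family of methods for (1.1) goes back to Goldstein [11]. At a point $x$ with radius $\Delta$, these methods collect subgradients from the ball around $x$ and form their shortest convex combination $v$. The collection stops when $v$ is small, or when a step of length $\Delta$ along $-v$ reduces $f$ by a fixed fraction of $\Delta\|v\|$. The MY algorithm [15] and the procedures in [8, 21] are of this type. Akbari, Yousefpour and Peyghami [2] placed $v$ in a quadratic model with a BFGS matrix. In [1], following the smooth technique of [20], they added a line search in order to solve fewer subproblems, and they observed this effect numerically.

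It is natural to ask how large the saving can be made. Let $f$ be convex and $L$-Lipschitz, with a minimizer within distance $R$ of the starting point, and put $\kappa=LR/\varepsilon$. Plain descent reaches accuracy $\varepsilon$ with $O(\kappa)$ subproblems, and its final radius is of order $\varepsilon/L$. There are good reasons to expect an improvement. Gradient steps can be accelerated [19], and so can proximal steps [16]. Carmon et al. [5, 6] showed that steps which minimize $f$, possibly regularized, over a ball of radius $\Delta$ can be accelerated from about $R/\Delta$ to about $(R/\Delta)^{2/3}$ steps. For $\Delta=\varepsilon/L$, this gives $\kappa^{2/3}$ subproblems up to logarithmic factors.

In this paper, we prove that subproblems controlled by a descent test admit no acceleration.

* Every method needs $\Omega(\kappa)$ rounds of subproblems and exact line searches on some convex piecewise linear function (Theorem 4.5). This holds even if the test is passed with constant $1$, the whole bundle is disclosed, and the radii are arbitrary. The dimension has to be large, and randomized methods are confined to a bounded region.
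* The bound remains $\Omega(\kappa/\sqrt{\log\kappa})$ if *every* trial step in the span of the known subgradients achieves the full decrease predicted by the bundle. This covers quasi-Newton steps computed from the entire bundle.
* Goldstein's bound $O(H/(\delta\varepsilon))$ for finding a $(\delta,\varepsilon)$-stationary point, where $H$ is the initial gap, cannot be improved in this model even under convexity (Corollary 5.1).

In these statements the solver may return any bundle that passes the test. Thus they determine what can be guaranteed from the specification of the solver. For exact steepest descent directions, we prove optimality of Goldstein's bound for nonconvex functions (Proposition 5.2), and leave the convex case open.

Earlier lower bounds mostly count subgradient evaluations. The optimal number is of order $\kappa^2$ for convex problems [18], and recent bounds for Goldstein stationarity appear in [10, 13, 14]. They do not bound the number of subproblems, since one subproblem may involve many subgradients. Kong and Lewis [12] treat the exact steepest descent direction as an oracle and prove upper bounds under growth conditions. The closest results to ours are the lower bound of order $(R/\Delta)^{2/3}$ for ball oracles in [5] and the accumulation of errors in accelerated methods with inexact oracles [9].

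Our construction starts from Nemirovski's maximum of shifted coordinates [17, 18], and we use the standard resisting oracle and random rotation arguments; see [4, 17]. The usual approach, as in [5], keeps the undiscovered pieces of $f$ inactive on the whole trust region. By the acceleration results above, this approach cannot give an exponent larger than $2/3$. We let these pieces be active in the region, and couple the coordinates through a kernel that decays like $i^{-1/2}$. This coupling keeps the undiscovered pieces below the level promised by the test, for every radius and every center that the method can reach.

Section 2 fixes the computational model, and Section 3 gives the matching upper bound. The lower bound is proved in Section 4. Section 5 treats stationary points, and Section 6 contains some final remarks.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $a^+=\max\{a,0\}$, and $\partial f$ is the Clarke subdifferential [7]. For $\Delta>0$, the Goldstein subdifferential is
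$$\partial_\Delta f(x)=\operatorname{conv}\{g: g\in\partial f(y),\ \|y-x\|\le\Delta\}.$$
A point $x$ is *$(\delta,\varepsilon)$-stationary* if $\partial_\delta f(x)$ contains a vector of norm at most $\varepsilon$. The steepest descent subproblem is
$$\min_{v\in\partial_\Delta f(x)}\|v\|. \tag{2.1}$$

In practice, (2.1) is replaced by a finite problem. A *bundle* at $(x,\Delta)$ is a nonempty finite set $W$ of subgradients taken at points $y$ with $\|y-x\|\le\Delta$. These points and their function values are reported together with $W$. We denote the shortest vector in $\operatorname{conv}W$ by $v$, and the bundle model by
$$\psi(p)=\max_{g\in W}g^Tp .$$
We consider two tests for a bundle.

**Test (D$_c$),** where $0<c\le1$. Either $v=0$ or
$$f\Big(x-\Delta\frac v{\|v\|}\Big)-f(x)\le-c\Delta\|v\|.$$

**Test (M).** Let $p$ be any vector in the span of all subgradients reported so far, including $W$, such that $\|p\|\le\Delta$ and $\psi(p)<0$. Then
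$$f(x+p)-f(x)\le\psi(p).$$

Test (D$_c$) is the normalized Armijo condition of the MY algorithm. Since $\psi(-\Delta v/\|v\|)=-\Delta\|v\|$, test (M) implies (D$_1$). By the mean value theorem, both tests hold if $\operatorname{conv}W=\partial_\Delta f(x)$.

A *method* starts at $x_0$, works in rounds, and finally outputs a point. In each round it submits at most $Q$ queries of the following two kinds.

* A *subproblem* is a pair $(x,\Delta)$. A *solver* answers it with a bundle that passes the prescribed test. The choice of bundle may depend on the round.
* A *line search* specifies a point, a segment, a ray or a line. The answer consists of $f(y)$ and $\partial f(y)$ for all $y$ in that set.

The computation between rounds is unrestricted.

**Remark 2.1.** An iteration of the method in [1] takes at most four rounds with $Q=1$: a subproblem, the value at the trial point, a line search, and a subgradient at the new point. Any other rule for the radius, the matrix or the step length also fits the model, as do momentum and nonmonotone strategies. BFGS matrices initialized at the identity produce steps in the span that appears in (M).

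## 3 A Reference Descent Algorithm

We first record what is achieved without a line search or a quadratic model. Let $f$ be convex and $L$-Lipschitz, with a minimizer $x^*$ such that $\|x_0-x^*\|\le R$, and put $f^*=f(x^*)$. The following is Goldstein's iteration with restarts.

**Algorithm 3.1: Descent with restarts**

**Step 0:** Given $\varepsilon\in(0,LR]$, set $x=x_0$, $\varepsilon_0=LR/4$ and $j=0$.

**Step 1:** Set $\Delta=\varepsilon_j/(4L)$ and $y_0=x$. For $i=0,\dots,\lceil 24LR/(c\varepsilon_j)\rceil-1$, solve the subproblem $(y_i,\Delta)$. If $\|v\|\le\varepsilon_j/(2R)$, leave the loop. Otherwise, set $y_{i+1}=y_i-\Delta v/\|v\|$.

**Step 2:** Let $\bar y$ be the last point generated. Let $x$ be the first $y_i$ with $f(y_i)\le f(\bar y)+\varepsilon_j$.

**Step 3:** If $2\varepsilon_j\le\varepsilon$, output $x$. Otherwise, set $\varepsilon_{j+1}=\varepsilon_j/2$, increase $j$ by one and go to Step 1.

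**Proposition 3.1.** *If all bundles pass (D$_c$), then Algorithm 3.1 solves at most $200LR/(c\varepsilon)$ subproblems, and its output satisfies $f(x)-f^*\le\varepsilon$.*

*Proof.* We show by induction that phase $j$ starts with $\|x-x^*\|\le R$ and $f(x)-f^*\le4\varepsilon_j$. This is clear for $j=0$.

If $g\in\partial f(y)$ and $\|y-y_i\|\le\Delta$, then convexity gives $f^*\ge f(y_i)+g^T(x^*-y_i)-2L\Delta$. Hence
$$v^T(y_i-x^*)\ge f(y_i)-f^*-\varepsilon_j/2 .$$
As long as $f(y_i)-f^*>\varepsilon_j$, the right-hand side exceeds $2L\Delta\ge2\Delta\|v\|$, so the step decreases the distance to $x^*$. Moreover, $\|v\|>\varepsilon_j/(2R)$, so $f$ decreases by more than $c\varepsilon_j^2/(8LR)$. Since the function values never increase, it follows that $f(\bar y)-f^*\le\varepsilon_j$.

All predecessors of the point selected in Step 2 have gap larger than $\varepsilon_j$. Thus this point is within distance $R$ of $x^*$, and its gap is at most $2\varepsilon_j=4\varepsilon_{j+1}$.

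Finally, phase $j$ solves at most $25LR/(c\varepsilon_j)$ subproblems, and the last $\varepsilon_j$ is at least $\varepsilon/4$. Summation gives the bound. $\square$

## 4 Complexity Analysis

We now construct a function on which Algorithm 3.1 is optimal up to a constant factor. Fix an integer $N\ge2$ and a number $\theta\ge1$, and set
$$\Lambda=3000\,\theta\sqrt N,\qquad \Lambda_j=\Big(1+\frac jN\Big)\Lambda,\qquad \xi=\frac1{72N\Lambda},\qquad w_i=\frac1{8\sqrt{Ni}} .$$
The weights $w_i$ are decreasing, and
$$\sum_{i=1}^Nw_i\le\frac14,\qquad \sum_{i=1}^Nw_i^2\le\frac{1+\ln N}{64N},\qquad w_i-w_{i+1}\ge\frac{w_i}{4i}. \tag{4.1}$$

Let $e_1,\dots,e_N,u_0,\dots,u_N$ be orthonormal vectors in $\mathbb R^n$. Write $a_j=e_j^Tx$ and $b_j=u_j^Tx$. For $1\le j\le N$, define
$$P_j(x)=\sum_{i=1}^{j-1}w_{j-i}\,a_i^+-\frac12\sqrt{\frac jN},\qquad G_j(x)=P_j(x)-a_j .$$
With $G_0=-3/4$, let
$$T_j(x)=G_j(x)+\Lambda_j|b_j|\quad(0\le j\le N),\qquad f=\max_{0\le j\le N}T_j. \tag{4.2}$$

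Each $T_j$ is a maximum of finitely many affine functions, which we call its *pieces*. The pieces of $T_0$ have gradients $\pm\Lambda u_0$. For $j\ge1$, the gradients are
$$-e_j+\sum_{i\in I}w_{j-i}e_i\pm\Lambda_ju_j,\qquad I\subseteq\{1,\dots,j-1\}. \tag{4.3}$$
Their norms are at most $(\Lambda_j^2+17/16)^{1/2}\le\Lambda_j+1/\Lambda$. Thus $f$ is convex, piecewise linear and $3\Lambda$-Lipschitz.

We call $x$ *$t$-small* if $|a_j|\le\xi$ and $|b_j|\le\xi$ for all $j\ge t$.

**Lemma 4.1.** *The point $x^*=e_1+\dots+e_N$ minimizes $f$, and $f(0)-f^*\le3/4$. If $x$ is $N$-small, then $f(x)-f^*>1/5$, and $x$ is not $(\delta_0,\varepsilon_0)$-stationary for $\delta_0=1/(25\Lambda)$ and $\varepsilon_0=1/(2\sqrt N)$.*

*Proof.* We have $f\ge T_0\ge-3/4$, and (4.1) gives $T_j(x^*)\le-3/4$ for all $j$. Hence $f^*=-3/4$. Also $f(0)<0$. If $x$ is $N$-small, then $f(x)\ge T_N(x)\ge-1/2-\xi>f^*+1/5$.

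It follows that $f>f^*+2/25$ on the ball of radius $\delta_0$ around $x$. If $b_0$ vanishes somewhere on this ball, then $T_0\le f^*+2/25$ on the ball, so $T_0$ is inactive there. Otherwise, $b_0$ has constant sign on the ball. In either case, there is $s\in\{-1,1\}$ such that every gradient $g$ of a piece active in the ball satisfies
$$g^T\big(x^*/\sqrt N-su_0\big)\le-\frac3{4\sqrt N}.$$
Therefore every element of $\partial_{\delta_0}f(x)$ has norm at least $3/(4\sqrt{2N})>\varepsilon_0$. $\square$

For the next three lemmas, fix $1\le t<N$ and a $t$-small point $x$. Put
$$V_t=\operatorname{span}\{e_1,\dots,e_t,u_0,\dots,u_t\},\qquad f_t=\max_{0\le j\le t}T_j,\qquad \Phi=P_{t+1}+3\Lambda\xi .$$
The functions $f_t$ and $\Phi$ involve only the basis vectors of $V_t$. We also use the numbers
$$\Gamma=f(x)-\Phi(x),\qquad D=f(x)-G_t(x)\ge0,$$
$$\sigma=\sum_{i=1}^{t-1}(w_i-w_{i+1})\,a_{t-i}^++\frac{\sqrt{t+1}-\sqrt t}{2\sqrt N}.$$

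**Lemma 4.2.** *For all $j>t$ and $y\in x+V_t$, we have $T_j(y)<\Phi(y)$. Moreover, $f_t(x)>\Phi(x)$, and*
$$\sigma\ge\frac1{6\sqrt{Nt}}\ge12\Lambda\xi,\qquad \Gamma\ge D+\frac\sigma2+2\Lambda\xi. \tag{4.4}$$

*Proof.* The coordinates of $y$ with index larger than $t$ equal those of $x$. Since the weights decrease,
$$T_j(y)\le P_{t+1}(y)+\xi/4+\xi+2\Lambda\xi<\Phi(y).$$
The bound on $\sigma$ follows from $\sqrt{t+1}-\sqrt t\ge1/(2\sqrt{2t})$. Finally,
$$G_t(x)-\Phi(x)=\sigma-w_1a_t^+-a_t-3\Lambda\xi\ge\sigma-4\Lambda\xi\ge\sigma/2+2\Lambda\xi .$$
This proves both $f_t(x)>\Phi(x)$ and the bound on $\Gamma$. $\square$

We can now specify the solver. For $\Delta>0$, let $W=W_t(x,\Delta)$ consist of the gradients of all pieces of $T_0,\dots,T_t$ that are active for $f_t$ at some point $y$ satisfying
$$y\in x+V_t,\qquad \|y-x\|\le\Delta,\qquad f_t(y)\ge\Phi(y). \tag{4.5}$$
Each gradient is reported with one such point, say the one with lexicographically smallest coordinates.

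By Lemma 4.2, $f=f_t$ near every point satisfying (4.5), and $x$ is such a point. Hence $W$ is a bundle for $f$. It lies in $V_t$ and can be computed without the remaining basis vectors.

Let $\nu=\|v\|$ be the distance from $0$ to $\operatorname{conv}W$. The following estimate is the core of the proof. It says that the undisclosed pieces lie deeper than the decrease $\Delta\nu$ promised by the bundle.

**Lemma 4.3.** *If $\nu>0$, then $\Gamma\ge\Delta(\nu+\beta)$, where*
$$\beta=\max\Big\{\frac\Lambda{1500N},\ \min\Big\{\frac\nu2,\frac1{4\nu}\Big\}\Big\}.$$

*Proof.* If $\Delta<2\xi$, then (4.4) gives $\Gamma\ge8\Lambda\xi>4\Lambda\Delta$. This suffices because $\nu\le3\Lambda$ and $\beta\le\Lambda$. Assume from now on that $\Delta\ge2\xi$.

Call an index $l\in\{0,\dots,t\}$ *visible* if
$$G_l(x)+\Lambda_l(\Delta-|b_l|)\ge f(x).$$
In this case $\Delta\ge|b_l|$. At the two points $x\pm\Delta u_l$, the function $T_l$ is at least $f(x)$, while $\Phi$ and the other $T_j$ keep their values at $x$. Both points therefore satisfy (4.5). The components $\pm\Lambda_lu_l$ of the corresponding gradients cancel, so $\operatorname{conv}W$ contains a subgradient $g_l$ of $G_l$ at $x$. Since $\nu>0$, the index $0$ is not visible.

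Because $\Lambda_l|b_l|\le f(x)-G_l(x)$, every index $l\le t$ that is not visible satisfies
$$f(x)-G_l(x)>\eta:=\Lambda\Delta/2. \tag{4.6}$$

*Case 1: $t$ is not visible.* Then $D>\Lambda_t(\Delta-\xi)\ge\Lambda_t\xi$, so $T_t$ is inactive at $x$. Thus $W$ contains the gradient of a piece with smaller index, and
$$\nu\le\Lambda_{t-1}+1/\Lambda\le\Lambda_t-\Lambda/(2N).$$
By (4.4), $\Gamma\ge D+2\Lambda\xi>\Lambda_t\Delta$. It remains to check that $\Lambda_t-\nu\ge\beta$. We already have $\Lambda_t-\nu\ge\Lambda/(2N)$. If $\nu\le\Lambda/2$, then also $\Lambda_t-\nu\ge\nu$. If $\nu>\Lambda/2$, then $1/(4\nu)\le\Lambda/(2N)$. This settles Case 1.

*Case 2: $t$ is visible.* Let $S$ be the set of visible indices and $m=|S|$, so that $1\le m\le N$. By (4.1) and (4.3),
$$\frac1m\sum_{l\in S}g_l=-\frac1m\sum_{l\in S}e_l+\sum_iz_ie_i,\qquad 0\le z_i\le\frac1{4m},\quad \sum_iz_i\le\frac14 .$$
Consequently,
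$$\nu^2\le\frac{17}{16m}. \tag{4.7}$$
We claim that
$$\Gamma\ge\frac{\eta}{364\sqrt{Nm}}. \tag{4.8}$$

Let $q=\min\{2m,t-1\}$ and $U=\sum_{i=1}^qw_ia_{t-i}^+$. By (4.1) and (4.4),
$$\Gamma\ge\frac\sigma2\ge\frac U{16m}. \tag{4.9}$$
If $\Gamma\ge\eta/4$ or $U\ge\eta/4$, then $\Gamma\ge\eta/(64m)$, and (4.8) follows from $m\le N$. We may therefore assume that $\Gamma+U<\eta/2$.

Suppose first that $q=2m$. At least $m$ of the indices $l\in\{t-2m,\dots,t-1\}$ are not visible. For each of them, $P_t(x)-P_l(x)\le U$, because both the weights and the constant terms decrease. Using (4.6) and $D+\xi\le\Gamma$, we get
$$\eta<f(x)-G_l(x)=D+P_t(x)-P_l(x)-a_t+a_l\le\Gamma+U+a_l .$$
Hence $a_l>\eta/2$ for these indices, and
$$U\ge\frac{m\,w_{2m}\,\eta}2=\frac{\eta\sqrt m}{16\sqrt{2N}} .$$
Together with (4.9), this gives (4.8), since $256\sqrt2<364$.

Suppose next that $q<2m$. Then $t\le2m$ and $P_t(x)\le U$. Applying (4.6) with $l=0$, we find
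$$\eta<D+P_t(x)-a_t+\tfrac34\le\Gamma+U+\tfrac34<\tfrac\eta2+\tfrac34 .$$
Thus $\eta<3/2$. By (4.4), $\Gamma\ge1/(12\sqrt{2Nm})$, and (4.8) holds again.

Finally, (4.8) says that $\Gamma/\Delta\ge2A$, where $A=\Lambda/(1456\sqrt{Nm})$. By (4.7), we have $A\ge2/\sqrt m\ge\nu$. We also have $A\ge\Lambda/(1456N)$. Hence $A\ge\beta$, and $2A\ge\nu+\beta$. $\square$

**Lemma 4.4.** *The bundle $W_t(x,\Delta)$ passes (D$_1$). If $\theta\ge\sqrt{1+\ln N}$, then $f(x+p)-f(x)\le\psi(p)$ for every $p\in V_t$ with $\|p\|\le\Delta$ and $\psi(p)<0$.*

*Proof.* If $\nu=0$, then $\psi\ge0$ and there is nothing to prove. Let $\nu>0$. Consider $p\in V_t$ such that $\|p\|\le\Delta$, $\psi(p)<0$ and
$$\sum_{i=1}^tw_{t+1-i}\,(e_i^Tp)^+\le\Delta\beta. \tag{4.10}$$
We first show that $f(x+p)-f(x)\le\psi(p)$.

Since $\psi(p)\ge v^Tp\ge-\Delta\nu$, Lemma 4.3 gives, for $0\le s\le1$,
$$\Phi(x+sp)\le f(x)-\Gamma+\Delta\beta\le f(x)-\Delta\nu\le f(x)+s\psi(p). \tag{4.11}$$
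The function $\varphi(s)=f_t(x+sp)-f(x)-s\psi(p)$ is piecewise linear, and $\varphi(0)=0$. Wherever $\varphi(s)>0$, the point $x+sp$ satisfies (4.5) by (4.11). All pieces of $f_t$ that are active there have their gradients in $W$, so the slope of $\varphi$ is nonpositive. Therefore $\varphi\le0$ on $[0,1]$. As $f\le\max\{f_t,\Phi\}$ on $x+V_t$, the desired inequality follows.

If $\theta\ge\sqrt{1+\ln N}$, then (4.1) and the Cauchy–Schwarz inequality bound the left-hand side of (4.10) by $\theta\Delta/(8\sqrt N)$. Since $\beta\ge2\theta/\sqrt N$, this proves the second assertion.

For (D$_1$), we verify (4.10) for $p=-\Delta v/\nu$. Write $v$ as a convex combination of elements of $W$ with positive coefficients. Since $v$ is the shortest vector in $\operatorname{conv}W$, each of these elements $g$ satisfies $g^Tv=\nu^2$. Let $\lambda_l$ be the total coefficient of the pieces of $T_l$, and let $\bar\lambda=\max_{l\ge1}\lambda_l\le1$. By (4.3),
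$$e_i^Tv=-\lambda_i+z_i,\qquad 0\le z_i\le\bar\lambda/4 .$$

If $\bar\lambda>0$, choose $l\ge1$ with $\lambda_l=\bar\lambda$. The weighted mean of the elements that belong to $T_l$ has the form
$$\bar g=-e_l+\sum_i\bar z_ie_i+\tau u_l,\qquad \bar z_i\ge0,\quad\sum_i\bar z_i\le\tfrac14,$$
and $u_l^Tv=\bar\lambda\tau$. Hence
$$\nu^2=\bar g^Tv\ge\tfrac34\bar\lambda-\tfrac14\bar\lambda+\bar\lambda\tau^2\ge\tfrac12\bar\lambda .$$

In all cases, then, $-e_i^Tv\le\bar\lambda\le\min\{2\nu^2,1\}$ for every $i$. The left-hand side of (4.10) is thus at most $\Delta\min\{\nu/2,1/(4\nu)\}\le\Delta\beta$. $\square$

We can now prove the main result.

**Theorem 4.5.** *Let $L,R,\varepsilon>0$, and let $Q\ge1$ and $N\ge2$ be integers. Put $\theta=1$ for test (D$_1$) and $\theta=\sqrt{1+\ln N}$ for test (M). Assume that*
$$45000\,\theta N\le LR/\varepsilon .$$

*(a) Let $n\ge2(Q+1)N$. Consider any deterministic method that uses fewer than $N$ rounds. There exist a convex, piecewise linear, $L$-Lipschitz function on $\mathbb R^n$, with a minimizer within distance $R$ of $x_0$, and a solver passing the test, such that the output $x$ of the method satisfies $f(x)-f^*>\varepsilon$.*

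*(b) Let $B\ge1$ and $n\ge CB^2N^4\ln^2(QN)$, where $C$ is an absolute constant. Then the same conclusion holds, with probability at least $9/10$, for every randomized method that uses fewer than $N$ rounds and whose centers, searched sets and output lie within distance $BR$ of $x_0$.*

*Proof.* With $f$ as in (4.2), the function $x\mapsto5\varepsilon f(\sqrt N(x-x_0)/R)$ has a minimizer at distance $R$ from $x_0$. Its Lipschitz constant is at most $15\Lambda\sqrt N\varepsilon/R\le L$. Both tests are invariant under this change of scale. Thus we may work with (4.2) and $x_0=0$. By Lemma 4.1, it is enough to make the output $N$-small. We may assume that exactly $N-1$ rounds are used.

Consider the following *truncated run*. In round $t$, line searches are answered with the values and subdifferentials of $f_t$, and subproblems are answered with $W_t(x,\Delta)$. If this set is empty, any fixed answer is given. The answers in round $t$ involve only the basis vectors of $V_t$. Hence the queries in round $t$ depend only on the basis of $V_{t-1}$ and on the random choices of the method, where $V_0=\operatorname{span}\{u_0\}$. We regard the output as a query in round $N$.

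Call the run *good* if, for every $t$, all centers and searched points of round $t$ are $t$-small. In a good run, Lemma 4.2 shows that the answers to line searches are correct for $f$. All subgradients reported up to round $t$ lie in $V_t$, so Lemma 4.4 shows that the bundles pass the test.

Define a solver for $f$ as follows. In round $t<N$, it returns $W_t(x,\Delta)$ at $t$-small centers. In all other cases, it returns the gradients of all pieces that are active in the ball. This solver always passes the test. A good truncated run coincides with the actual run against it and has an $N$-small output.

For (a), choose a unit vector $u_0$ arbitrarily. Once the queries of round $t$ are known, choose orthonormal vectors $e_t,u_t$ orthogonal to $V_{t-1}$ and to all queries of rounds $1,\dots,t$. Each query spans at most two dimensions. The choice is therefore possible, because
$$(2N+1)+2Q(N-1)+1\le n .$$
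The resulting run is good, since all coordinates that have to be small are zero.

For (b), choose the orthonormal system uniformly at random. Condition on the basis of $V_{t-1}$ and on the random choices of the method. Each remaining basis vector $e$ is then uniform on the unit sphere of a subspace of dimension at least $n-2N$. For a fixed $y$ with $\|y\|\le B\sqrt N$, the standard bound for spherical caps gives
$$\Pr\big(|e^Ty|>\xi\big)\le2\exp\Big(-\frac{(n-2N)\xi^2}{2B^2N}\Big).$$
A segment consists of $t$-small points if its endpoints are $t$-small. Hence at most $2QN$ points have to be checked, each against at most $2N$ vectors. The run fails to be good with probability at most
$$8QN^2\exp\Big(-\frac{(n-2N)\xi^2}{2B^2N}\Big).$$
Since $\xi^{-2}=O(\theta^2N^3)$, this is at most $1/10$ for a suitable $C$. By averaging, there is a fixed orthonormal system for which the run is good with probability at least $9/10$. $\square$

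**Remark 4.6.** For fixed $c$, Proposition 3.1 and Theorem 4.5 show that the dimension-free complexity under (D$_c$) is $\Theta(\kappa)$. Under (M), it lies between $\Omega(\kappa/\sqrt{\log\kappa})$ and $O(\kappa)$. In dimension $n$, part (a) with $Q=1$ gives $\Omega(\min\{n,\kappa\})$ rounds under (D$_c$). Cutting plane methods need $O(n\log\kappa)$ subgradients [18], so this bound is tight up to a logarithmic factor in every dimension.

## 5 Stationary Points of Locally Lipschitz Functions

Let $f$ be locally Lipschitz with $f(x_0)-\inf f\le H$. Goldstein's iteration with the fixed radius $\Delta=\delta$ reduces $f$ by more than $c\delta\varepsilon$ whenever $\|v\|>\varepsilon$. Therefore it finds a $(\delta,\varepsilon)$-stationary point after at most $1+H/(c\delta\varepsilon)$ subproblems. This bound does not involve a Lipschitz constant. The next result shows that it is the best possible bound of this form.

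**Corollary 5.1.** *Let $Q$, $N$ and $\theta$ be as in Theorem 4.5. Assume that $112500\,\theta N\le H/(\delta\varepsilon)$ and $n\ge2(Q+1)N$. For every deterministic method that uses fewer than $N$ rounds, there exist a convex, piecewise linear, $(H/\delta)$-Lipschitz function with $f(x_0)-\inf f\le H$, and a solver passing the test, such that the output is not $(\delta,\varepsilon)$-stationary.*

*Proof.* Take $\delta_0$ and $\varepsilon_0$ from Lemma 4.1, and replace the function (4.2) by
$$x\mapsto\frac{\delta\varepsilon}{\delta_0\varepsilon_0}\,f\Big(\frac{\delta_0}{\delta}(x-x_0)\Big).$$
Its initial gap is at most $37.5\,\Lambda\sqrt N\,\delta\varepsilon\le H$. Its Lipschitz constant is at most $6\Lambda\sqrt N\,\varepsilon\le H/\delta$. Its $(\delta,\varepsilon)$-stationary points correspond to the $(\delta_0,\varepsilon_0)$-stationary points of (4.2). The proof of Theorem 4.5(a) makes the output $N$-small, and Lemma 4.1 applies. $\square$

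If convexity is dropped, the same order holds even for exact solutions of (2.1). This case is much easier, because a known smooth example can be used. Carmon et al. [4] constructed a smooth function $F$ on $\mathbb R^N$ with the following properties; see also [3] for the constants.

1. $F$ is a sum of $N$ terms of absolute value at most $12$, and $\nabla F$ is $152$-Lipschitz.
2. If $|a_N|<1$, then $\|\nabla F(a)\|>1$.
3. On the set where $|a_j|\le1/2$ for all $j\ge t$, the function $F$ depends only on $a_1,\dots,a_t$.

We add one term, which makes large radii uninformative.

**Proposition 5.2.** *Let $N\ge2$, $19200N\le H/(\delta\varepsilon)$ and $n\ge2(Q+1)N$. Suppose that each subproblem is answered with the exact solution of (2.1), without a bundle. For every deterministic method that uses fewer than $N$ rounds, there is a Lipschitz function with $f(x_0)-\inf f\le H$ for which the output is not $(\delta,\varepsilon)$-stationary.*

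*Proof.* Let $e_1,\dots,e_N,u$ be orthonormal, write $a_j=e_j^Tx$, and put
$$f(x)=\max\{F(a_1,\dots,a_N),\ 60N|u^Tx|-13N\}.$$
Choose $e_t$ orthogonal to the queries of rounds $1,\dots,t$, as before. Choose $u$ at the end, orthogonal to all queries and to the output. We have to check that the answers in round $t$ involve only $e_1,\dots,e_t$.

For line searches, this follows from property 3, since the second term of the maximum is inactive where $u^Tx=0$. Consider a subproblem $(x,\Delta)$. If $\Delta\ge5/12$, then the second term is active at $x\pm\Delta u$, and the solution of (2.1) is $0$. If $\Delta<5/12$, then near the ball $f$ depends only on $a_1,\dots,a_t$ and $u^Tx$, and it is even in the last variable. By symmetry, the solution of (2.1) lies in the span of $e_1,\dots,e_t$, with coefficients determined by $a_1,\dots,a_t$ and $\Delta$.

The output satisfies $a_N=0$ and $u^Tx=0$. Within distance $1/400$ of it, the second term is inactive, and the gradient changes by at most $152/400$. By property 2, the output is not $(1/400,1/2)$-stationary. The initial gap is at most $24N$, so rescaling as in Corollary 5.1 completes the proof. $\square$

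## 6 Conclusions

We have determined how many descent-tested subproblems are needed, in the worst case and in high dimension, to minimize a convex Lipschitz function. Plain descent is optimal up to a constant factor. Line searches, quadratic models, momentum and radius rules may help on particular problems, as the experiments in [1] show. However, no guarantee based on the test can improve the order $LR/\varepsilon$. Requiring full agreement with the bundle model for all descent steps in the known span can save at most a factor of order $\sqrt{\log(LR/\varepsilon)}$.

A better exponent therefore requires a stronger subproblem, such as minimization of $f$ over the trust region [5, 6]. We do not know whether the exact solution of (2.1) is strong enough for convex functions.

## References

[1] Z. Akbari, M. Reza Peyghami and R. Yousefpour, A new nonsmooth trust-region method equipped with a line search for minimizing locally Lipschitz functions, *Pac. J. Optim.* 14 (2018) 551–565.

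[2] Z. Akbari, R. Yousefpour and M. Reza Peyghami, A new nonsmooth trust region algorithm for locally Lipschitz unconstrained optimization problems, *J. Optim. Theory Appl.* 164 (2015) 733–754.

[3] Y. Arjevani, Y. Carmon, J.C. Duchi, D.J. Foster, N. Srebro and B. Woodworth, Lower bounds for non-convex stochastic optimization, *Math. Program.* 199 (2023) 165–214.

[4] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020) 71–120.

[5] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford and K. Tian, Acceleration with a ball optimization oracle, in *Advances in Neural Information Processing Systems 33*, 2020.

[6] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, in *Conference on Learning Theory*, 2021.

[7] F.H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, 1990.

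[8] D. Davis, D. Drusvyatskiy, Y.T. Lee, S. Padmanabhan and G. Ye, A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions, in *Advances in Neural Information Processing Systems 35*, 2022, pp. 6692–6703.

[9] O. Devolder, F. Glineur and Yu. Nesterov, First-order methods of smooth convex optimization with inexact oracle, *Math. Program.* 146 (2014) 37–75.

[10] Y. Ding and Y. Yuan, Exponential deterministic query complexity of Goldstein stationarity, arXiv:2609.38082, 2026.

[11] A.A. Goldstein, Optimization of Lipschitz continuous functions, *Math. Program.* 13 (1977) 14–22.

[12] S. Kong and A.S. Lewis, Lipschitz minimization and the Goldstein modulus, arXiv:2405.12655, 2024.

[13] G. Kornowski, The complexity of finding stationary points in nonsmooth nonconvex optimization, arXiv:2609.17780, 2026.

[14] G. Kornowski, The exponential price of determinism in nonsmooth nonconvex optimization, arXiv:2609.23837, 2026.

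[15] N. Mahdavi-Amiri and R. Yousefpour, An effective nonsmooth optimization algorithm for locally Lipschitz functions, *J. Optim. Theory Appl.* 155 (2012) 180–195.

[16] R.D.C. Monteiro and B.F. Svaiter, An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods, *SIAM J. Optim.* 23 (2013) 1092–1125.

[17] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, *J. Complexity* 10 (1994) 451–463.

[18] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[19] Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.* 27 (1983) 372–376.

[20] J. Nocedal and Y. Yuan, Combining trust region and line search techniques, in *Advances in Nonlinear Programming*, Kluwer, 1998, pp. 153–175.

[21] J. Zhang, H. Lin, S. Jegelka, S. Sra and A. Jadbabaie, Complexity of finding stationary points of nonconvex nonsmooth functions, in *International Conference on Machine Learning*, 2020.
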